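# Ellipsotopes with Rational Exponents: Obstructions, Constructions and Exact Conversions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $p$-ellipsotope is an affine image of an affine slice of a product of $p$-norm balls. For rational $p$, every such set is a spectrahedral shadow. In this paper, we determine when ellipsotopes of one norm can be converted exactly into ellipsotopes of another. For rational $p>1$, real $q>1$ and $n\ge2$, the unit $q$-norm ball in $\mathbb R^n$ is a $p$-ellipsotope if and only if $q=2^ip^j$ for nonnegative integers $i,j$. Thus Euclidean balls can express the $4$-norm and $8$-norm balls, but not the $3$-norm or $6$-norm ball. The criterion extends to any finite set of rational exponents. We also show that $p$-ellipsotopes include all semialgebraic convex bodies with analytic, positively curved boundary exactly when the numerator of $p$ is odd. No bound on the size of the representations is claimed.

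## I. Introduction

Set-based state estimation, reachability analysis and fault diagnosis propagate sets instead of points. A set that falls outside the chosen representation must be enclosed, and the error is carried into all later steps. It is therefore useful to know which sets a representation can express exactly. For ellipsotopes, we ask how the answer depends on the norm.

### A. Existing Results on Exact Representation

Constrained zonotopes express precisely the polytopes [2]. Kousik, Dai and Gao [3] introduced ellipsotopes by replacing the underlying cube with a product of $p$-norm balls, and noted that different blocks could carry different norms. Wang, Qiu, Yao and Lam [1, Algorithm 1] convert ellipsotopes with rational $p$ into spectrahedral shadows, using the second-order cone (SOC) representations in [4]. After this conversion all rational exponents belong to one class. Neither paper decides whether one norm can already express another.

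The obstructions to SOC representation in [5], [6] cannot separate these classes, since all of them are SOC representable. So is every closed convex semialgebraic set in the plane [7]. In any dimension, Scheiderer [9], strengthening Helton and Nie [8], proved SOC representability of semialgebraic convex bodies with analytic, positively curved boundary.

The closest classical result concerns central sections of a single ball. For distinct $p,q\in(1,\infty)$ and $n\ge2$, the space $\ell_q^n$ embeds isometrically in some $\ell_p^N$ exactly when $q=2$ and $p$ is an even integer [10]. Ellipsotopes also allow products, noncentral slices and projections, and this changes the answer.

### B. Overview

Let $\mathcal P$ be a nonempty finite set of rational exponents greater than one. We consider ellipsotopes whose blocks use norms from $\mathcal P$.

1. Section III gives two obstructions. The first says that the order of contact of a boundary arc with its tangent must be a product of elements of $\mathcal P\cup\{2\}$.
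2. Section IV develops a local construction. It shows that ellipsotopes include all the smooth bodies of [9] if and only if some exponent in $\mathcal P$ has an odd numerator. In that case it sharpens [9, Theorem 1.2] to a strictly smaller class of representations.
3. Section V proves the main result. For $n\ge2$ and $1<q<\infty$, the $q$-norm ball in $\mathbb R^n$ is an ellipsotope if and only if $q$ is a product of elements of $\mathcal P\cup\{2\}$.

Several ideas are borrowed. Building a representation from a factorization of supporting inequalities follows [11]. Reducing to local problems on the boundary follows [8], and the use of squared differences near the diagonal follows [7], [9]. The Gaussian averaging in Lemma 3 is the device behind Hilbert's identities for powers of quadratic forms [12].

## II. Preliminaries

### A. Notations

The unit $q$-norm ball in $\mathbb R^n$ is $\mathcal B_q^n$, the Euclidean norm is $|\cdot|$, and $s^\pm=\max\{\pm s,0\}$. Fractions are in lowest terms. For $r>1$, define

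$$D_r(s,t)=|s|^r-|t|^r-r\,\mathrm{sgn}(t)|t|^{r-1}(s-t).$$

This is nonnegative and vanishes only for $s=t$. A *smooth body* is a compact convex semialgebraic set with nonempty interior whose boundary is an analytic hypersurface with all principal curvatures positive.

### B. Set Representations

**Definition 1.** The class $\mathscr E(\mathcal P)$ consists of the sets

$$\{c+G\xi:\ \xi\in\mathcal A,\ \ \|\xi_J\|_{p_J}\le1\ \text{ for all }J\},$$

where $\mathcal A$ is an affine subspace, the blocks $J$ partition the coordinates of $\xi$, and $p_J\in\mathcal P$. We write $\mathscr E(p)$ when $\mathcal P=\{p\}$. The set of nonempty finite products of elements of $\mathcal P\cup\{2\}$, with repetition allowed, is denoted by $\langle\mathcal P\rangle$.

Members of $\mathscr E(\mathcal P)$ are semialgebraic. The class contains all polytopes. It is closed under affine maps, Cartesian products, Minkowski sums, intersections and intersections with polyhedra, by the formulas in [3, Section IV-B].

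### C. Tools from Real Algebraic Geometry

1. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function on $(0,\rho)$ is analytic and given by a Puiseux series after $\rho$ is decreased [13].
2. *Schmüdgen's theorem* [14]. If polynomials $r_1,\dots,r_m$ have a compact real common zero set, every polynomial positive on that set is a sum of squares modulo $(r_1,\dots,r_m)$.
3. *The Artin–Mazur description* [13, Chapter 8]. Each point of a semialgebraic analytic hypersurface has a neighborhood that an analytic map $x\mapsto u(x)=(x,u'(x))$ takes diffeomorphically onto an open subset of $\{r_1=\dots=r_m=0\}$. Here the $r_i$ are polynomials with linearly independent gradients on that subset.

## III. Obstructions to Exact Representation

Both obstructions come from the following identity.

**Lemma 1 (Boundary identity).** *Let $K\subset\mathbb R^2$ belong to $\mathscr E(\mathcal P)$, and suppose $f(x)=\min\{y:(x,y)\in K\}$ is defined on $(0,\rho)$. After decreasing $\rho$, there are finitely many semialgebraic functions $\lambda_J>0$ and semialgebraic maps $\xi_J$, with $\|\xi_J\|_{p_J}=1$ and $p_J\in\mathcal P$, such that for all $x,\theta\in(0,\rho)$,*

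$$f(x)-f(\theta)-f'(\theta)(x-\theta)=\sum_J\lambda_J(\theta)\sum_{j\in J}D_{p_J}\big(\xi_j(x),\xi_j(\theta)\big).\tag{1}$$

*Proof:* A block that has norm one at every feasible point is constant by strict convexity, and can be eliminated. Averaging then gives a feasible point at which all remaining norm constraints are strict.

Decrease $\rho$ so that $f$ is analytic. The affine function $\ell_\theta(x,y)=y-f(\theta)-f'(\theta)(x-\theta)$ is nonnegative on $K$. Choose a feasible $\xi(\theta)$ representing $(\theta,f(\theta))$, and put $\psi_J=\|\cdot\|_{p_J}^{p_J}$. The Karush–Kuhn–Tucker conditions give $\lambda_J(\theta)\ge0$, vanishing unless $\psi_J(\xi_J(\theta))=1$, such that

$$\ell_\theta(c+G\xi)=-\sum_J\lambda_J(\theta)\,\nabla\psi_J(\xi_J(\theta))^T(\xi_J-\xi_J(\theta)),\qquad \xi\in\mathcal A.$$

Make these choices semialgebraically, and decrease $\rho$ so that each $\lambda_J$ is identically zero or everywhere positive. Keep the latter blocks. Substituting $\xi=\xi(x)$ gives (1), since $\psi_J(\xi_J(x))=\psi_J(\xi_J(\theta))=1$. ∎

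### A. Order of Contact

**Proposition 1 (Order of contact).** *In Lemma 1, suppose $f(x)\sim cx^\alpha$ as $x\to0^+$, with $c>0$ and $\alpha>1$. Then $\alpha\in\langle\mathcal P\rangle$.*

*Proof:* Constant coordinates contribute nothing to (1). Every other coordinate satisfies $\xi_j(x)-\xi_j(0^+)\sim c_jx^{e_j}$ with $c_j\ne0$ and $e_j>0$. Put $r_j=p_J$ if $\xi_j(0^+)=0$, and $r_j=2$ otherwise. Homogeneity in the first case, and Taylor's formula in the second, give constants $C_j>0$ such that for each fixed $s>0$,

$$D_{p_J}(\xi_j(s\theta),\xi_j(\theta))=\theta^{r_je_j}\big(C_jD_{r_j}(s^{e_j},1)+o(1)\big).$$

Put $x=s\theta$ in (1) and divide by $c\theta^\alpha$. The left side tends to $D_\alpha(s,1)$. All terms on the right are nonnegative, so the choice $s=2$ shows that each $\lambda_J(\theta)\theta^{r_je_j-\alpha}$ is bounded. Being semialgebraic, it converges. Discarding terms with zero limit, we obtain numbers $\mu_j>0$ with

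$$s^\alpha-\alpha s+\alpha-1=\sum_j\mu_j\big(s^{r_je_j}-r_js^{e_j}+r_j-1\big),\qquad s>0.$$

Distinct powers of $s$ are linearly independent. The positive term $s^\alpha$ forces $\alpha=r_je_j$ for some $j$. If $e_j\ne1$, the negative term in $s^{e_j}$ must be cancelled on the right, so $e_j=r_ke_k$ for some $k$. Repeating this gives strictly decreasing exponents in a finite set, and the process can stop only at $1$. Hence $\alpha$ is a product of numbers $r_j$. ∎

### B. Even Numerators

**Proposition 2 (Unbounded curves).** *Suppose every exponent in $\mathcal P$ has an even numerator. If the boundary of a planar set in $\mathscr E(\mathcal P)$ contains an arc of $\{g=0\}$, where $g$ is irreducible of degree at least two, then the real zero set of $g$ is bounded.*

*Proof:* Choose coordinates and apply Lemma 1 to a subarc. Write $p_J=a_J/b_J$. As $b_J$ is odd, $\xi_j=w_j^{b_J}$ for real semialgebraic functions $w_j$, which we may assume analytic. As $a_J$ is even, $|w^{b_J}|^{p_J}=w^{a_J}$ for every real $w$.

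For fixed $\theta$, identity (1) and the equations $\sum_{j\in J}w_j^{a_J}=1$ are therefore polynomial identities along the arc $(x,f(x),w(x))$. They hold on its complex Zariski closure $V$, an irreducible curve defined over $\mathbb R$.

All but finitely many fibers of the projection from $V$ to $\{g=0\}$ have the same finite cardinality $e$. A real point of $V$ over $(\theta,f(\theta))$ makes the right side of (1) vanish, so it has $w=w(\theta)$. Nonreal points occur in conjugate pairs, and hence $e$ is odd.

It follows that all but finitely many real zeros of $g$ lift to real points of $V$. At these points $|w_j|\le1$, so (1) shows that $\ell_\theta$ is bounded on the real zero set of $g$. Two nonparallel tangents now bound that set. ∎

**Remark 1.** The usual way to build one power from others is to chain constraints $|x|^r\le s$ [4]. These are not ball constraints. When all numerators in $\mathcal P$ are even, Proposition 2 excludes $\{(x,s):|x|^r\le s\le1\}$ for every rational $r>1$. A converse to Proposition 1 therefore needs a different construction.

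**Example 1.** The ball $\mathcal B_4^n$ is the projection onto $x$ of

$$|s|\le1,\qquad x_i^2\le s_i+\frac{1-|s|^2}{2\sqrt n},\quad i=1,\dots,n.$$

Indeed, $s_i=x_i^2$ is feasible for $x\in\mathcal B_4^n$. Conversely, the constraints give $\|x\|_4^2\le|s|+(1-|s|^2)/2\le1$. Completing squares turns each constraint into a Euclidean ball constraint, so $\mathcal B_4^n\in\mathscr E(2)$. Here the inner constraints borrow from the outer one. Section V extends this mechanism to all rational exponents.

## IV. Construction of Ellipsotopes

### A. Local Certificates

Let $X\subset\mathbb R^n$ be compact and fix $\theta_0\in X$. A *kernel* is a function of $(x,\theta)\in X\times X$, considered near $(\theta_0,\theta_0)$. For a function $u$, write

$$\Delta u=u(x)-u(\theta),\qquad D_r[u]=D_r(u(x),u(\theta)).$$

**Definition 2.** The cone $\mathcal C$ consists of the kernels that agree near $(\theta_0,\theta_0)$ with a finite sum

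$$\sum_J\lambda_J(\theta)\Big(1-\sum_{j\in J}\xi_j(\theta)^{p_J-1}\xi_j(x)\Big),\tag{2}$$

where $p_J\in\mathcal P$, $\lambda_J\ge0$, $\xi_j\ge0$ and $\sum_{j\in J}\xi_j^{p_J}=1$. No regularity of these functions is required.

**Lemma 2 (Patching).** *Let $\ell_\theta$, $\theta\in X$, be a continuous family of affine functions with $\ell_\theta(\theta)=0<\ell_\theta(x)$ for $x\in X\setminus\{\theta\}$. Suppose the kernel $\ell_\theta(x)$ belongs to $\mathcal C$ at every $\theta_0$. Then some $E\in\mathscr E(\mathcal P)$ contains $X$ and satisfies $\ell_\theta\ge0$ on $E$ for all $\theta\in X$.*

*Proof:* Fix $\theta_0$ and a relatively open neighborhood $O$ on which (2) holds. Let $\mathcal A$ be the affine hull of $\{(x,\xi(x)):x\in O\}$. Intersect $\mathcal A$ with the constraints $\|\xi_J\|_{p_J}\le1$ and a large box in $x$, and project onto $x$. This gives an ellipsotope $E_0\supseteq O$.

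For fixed $\theta\in O$, the certificate is an affine identity in $(x,\xi)$, so it holds on $\mathcal A$. Hölder's inequality then gives $\ell_\theta\ge0$ on $E_0$.

The compact set $X\setminus O$ lies in a polytope $\Pi$ on which $\ell_{\theta_0}>0$. For $\theta$ near $\theta_0$, we have $\ell_\theta\ge\ell_\theta(\theta_0)$ on $\Pi$. Hence these $\ell_\theta$ are nonnegative on the Minkowski sum

$$E_0\oplus\big(\mathrm{conv}(\Pi\cup\{\theta_0\})-\theta_0\big),$$

which contains $X$. By compactness, a finite intersection of such sets is the required $E$. ∎

### B. Certificates on a Sphere

The next lemma supplies all the certificates that we use.

**Lemma 3 (Sphere certificate).** *Let $p=a/b\in\mathcal P$. Let $z$ map a neighborhood of $\theta_0$ continuously into the unit sphere $S\subset\mathbb R^N$, $N\ge2$, and put $z^0=z(\theta_0)$. Let $\phi_\theta(Z)$ be polynomials of bounded degree, continuous in $\theta$, whose value and differential along $S$ vanish at $z(\theta)$. Assume one of the following:*

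*(a) for some $\delta>0$, $\phi_{\theta_0}-\delta|Z-z^0|^2$ is a sum of squares of polynomials on $S$;*

*(b) $a$ is odd, and $\phi_{\theta_0}|_S$ has positive definite Hessian at $z^0$.*

*Then $\phi_\theta(z(x))+D_p[\xi]\in\mathcal C$ whenever $\xi\ge0$ and $\xi^p=Y(z)$ near $\theta_0$ for a polynomial $Y$. The choice $\xi=0$ is allowed.*

*Proof:* Regard all polynomials as functions on $S$. Put $\zeta=Z-z^0$, and let $\mathfrak m$ be the ideal generated by the coordinates of $\zeta$. Its power $\mathfrak m^k$ consists of the polynomials vanishing to order at least $k$ at $z^0$.

There are $\delta>0$ and $h\in\mathfrak m^a$ such that $\phi_{\theta_0}+h-\delta|\zeta|^2$ is a sum of squares. In case (a), take $h=0$. In case (b), the Morse lemma writes $\phi_{\theta_0}-\delta|\zeta|^2$ locally as a sum of analytic squares, which we replace by polynomials agreeing to order $a$. Put

$$\sigma=\frac{2(\phi_{\theta_0}+h)}{a(a-b)}.$$

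Let $U$ be the space of polynomials of degree at most $d$, and let $U_0=U\cap\mathfrak m$. Write $U^k$ and $U_0^k$ for the spans of $k$-fold products. Thus $U_0^k$ is spanned by the monomials in $\zeta$ of degrees $k,\dots,kd$. Take $d\ge a$ so large that

$$Y,\phi_\theta\in U,\qquad h\in U_0\cap U_0^a,\qquad \sigma,\dots,\sigma^a\in U_0\cap U_0^2.$$

Since $|\zeta|^2=2^{1-d}|\zeta|^2(1+|Z|^2)^{d-1}$ on $S$, for large $d$ we also have $\sigma=\sum_ie_i^2$ with the $e_i$ spanning $U_0$.

For $z'\in S$, define a linear map on symmetric tensors by

$$\Phi_{z'}:\mathrm{Sym}^aU\to U^a\times U^b,\qquad w^{\otimes a}\mapsto\big(w^a,\ w(z')^{a-b}w^b\big).$$

Let $\mathcal Q$ be the cone of finite sums of tensors $w^{\otimes a}$ with $w(z^0)>0$. For small $\epsilon>0$, we will realize the pair

$$F=1-\epsilon Y,\qquad H_\theta=1-\epsilon Y(z(\theta))-\frac\epsilon p\big(Y-Y(z(\theta))+\phi_\theta\big).$$

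*Step 1: An interior tensor at $\theta_0$.* Identify $\mathrm{Sym}^aU$ with $\bigoplus_{k=0}^a\mathrm{Sym}^kU_0$ by sending $(1+\omega)^{\otimes a}$ to $(\omega^{\otimes k})_k$ for $\omega\in U_0$. If multiplication sends the component $T_k$ of $T$ to $\mu_k\in U_0^k$, then

$$\Phi_{z^0}(T)=\Big(\sum_k\tbinom ak\mu_k,\ \sum_k\tbinom bk\mu_k\Big).\tag{3}$$

The linear functionals nonnegative on $\mathcal Q$ are the nonnegative polynomials of degree at most $a$ on $U_0$. A tensor is interior to $\mathcal Q$ exactly when every nonzero such functional is positive on it.

Let $\omega=\sum_iG_ie_i$, with $G_i$ independent standard Gaussian variables. It has full support in $U_0$, so $\Gamma=(\mathbb E\,\omega^{\otimes k})_k$ is interior to $\mathcal Q$. Its multiplied components are $\gamma_k\sigma^{k/2}$, where $\gamma_k=\mathbb E\,G_1^k$ vanishes for odd $k$.

Set $\mu_0=1-\epsilon Y(z^0)$ and $\mu_k=\gamma_k(\epsilon\sigma)^{k/2}$ for $k\ge3$. Determine $\mu_1,\mu_2$ by requiring (3) to equal $(F+\epsilon h,H_{\theta_0})$. This is possible because

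$$\det\begin{pmatrix}a&\binom a2\\ b&\binom b2\end{pmatrix}\ne0.\tag{4}$$

The solution has $\mu_1=O(\epsilon)$ in $U_0$ and $\mu_2=\epsilon\sigma+O(\epsilon^2)$ in $U_0^2$. Hence the functions $\epsilon^{-k/2}\mu_k$ are the multiplied components of tensors tending to $\Gamma$. The scaling $(T_k)\mapsto(\epsilon^{k/2}T_k)$ is an automorphism of $\mathcal Q$. So, for a fixed small $\epsilon$, some interior tensor has image $(F+\epsilon h,H_{\theta_0})$.

In case (b), change its top component so that $\mu_a$ decreases by $\epsilon h$. The tensor stays interior, because $a$ is odd and a nonnegative polynomial of degree at most $a$ has no term of degree $a$. In both cases we obtain $T\in\mathrm{int}\,\mathcal Q$ with $\Phi_{z^0}(T)=(F,H_{\theta_0})$.

*Step 2: Moving $\theta$.* The range of $\Phi_{z'}$ lies in the space $W_{z'}$ of pairs $(F',H')$ that have equal values at $z'$ and satisfy $dF'=p\,dH'$ there along $S$. This space has codimension $N$ for every $z'$.

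By (3), the range of $\Phi_{z^0}$ contains $(1,1)$ and $(a\zeta_i,b\zeta_i)$. For a monomial $v$ in $\zeta$ of degree $j$, it also contains:

- $(v,0)$ and $(0,v)$ if $2\le j\le d$, by using $k=1,2$ and (4);
- $(v,0)$ if $d<j\le ad$, by using $k=a$;
- $(0,v)$ if $d<j\le bd$, by using $k=a,b$.

These pairs span $W_{z^0}$, since $2(z^0)^T\zeta=-|\zeta|^2$ on $S$. By lower semicontinuity of rank, $\Phi_{z'}$ has range $W_{z'}$ and constant rank for $z'$ near $z^0$. As $(F,H_\theta)\in W_{z(\theta)}$, there are tensors $T^\theta$, tending to $T$ as $\theta\to\theta_0$, with $\Phi_{z(\theta)}(T^\theta)=(F,H_\theta)$.

*Step 3: Finitely many balls.* The first component of $\Phi_{z'}$ does not depend on $z'$. In the affine space where it equals $F$, choose a simplex that is a neighborhood of $T$ and lies in $\mathcal Q$. Write its vertices as $\sum_{j\in J}w_j^{\otimes a}$ with $w_j(z^0)>0$. Let $\lambda_J(\theta)$ be the barycentric coordinates of $T^\theta$.

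Near $\theta_0$, each vector $\big(\epsilon^{1/p}\xi,(w_j(z)^b)_{j\in J}\big)$ is nonnegative and has $p$-norm one. For these vectors, the sum (2) equals

$$1-\epsilon\,\xi(\theta)^{p-1}\xi(x)-H_\theta(z(x))=\frac\epsilon p\big(\phi_\theta(z(x))+D_p[\xi]\big).\qquad∎$$

### C. Smooth Bodies

**Proposition 3 (Smooth bodies).** *Let $n\ge2$. The class $\mathscr E(\mathcal P)$ contains every smooth body in $\mathbb R^n$ if and only if some exponent in $\mathcal P$ has an odd numerator.*

*Proof:* Suppose there is an odd numerator. Let $X$ be the boundary of a smooth body $K$, and let $\ell_\theta\ge0$ be its tangent inequality at $\theta$, with unit normal.

Near $\theta_0$, take an Artin–Mazur map $u$ with equations $r_i$. On $\{r_i=0\}$, the function $\ell_\theta$ has a nondegenerate local minimum at $u(\theta)$, with continuous Lagrange multipliers $\nu_i(\theta)$. The polynomial

$$\phi_\theta=\ell_\theta+\sum_i\nu_i(\theta)r_i+C\sum_ir_i^2$$

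has zero value and gradient at $u(\theta)$. For large $C$, the Hessian of $\phi_{\theta_0}$ at $u(\theta_0)$ is positive definite. Lemma 3(b), with $z=(u,\sqrt{R^2-|u|^2})/R$ for large $R$, gives $\ell_\theta(x)\in\mathcal C$. The ellipsotope supplied by Lemma 2 equals $K$.

Now suppose all numerators are even. Consider

$$K=\Big\{x:\ x_1>-2,\ \ x_1+\frac3{2+x_1}+x_2^2+\dots+x_n^2\le2\Big\}.$$

This is a smooth body, since it is compact, the defining function has positive definite Hessian, and the inequality is strict at the origin. Its section by the first coordinate plane is bounded by an oval of the irreducible cubic $1-x_1^2-(2+x_1)x_2^2=0$. This cubic has real points over every $x_1<-2$. By Proposition 2, $K\notin\mathscr E(\mathcal P)$. ∎

## V. Conversion between Norms

For $q\ne2$, the ball $\mathcal B_q^n$ has zero or unbounded curvature along the coordinate hyperplanes, so Proposition 3 does not apply. This section treats those points.

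Fix $q=\hat a/\hat b\in\langle\mathcal P\rangle$, and put

$$X=\Big\{x\ge0:\sum_ix_i^q=1\Big\},\qquad \ell_\theta(x)=q\Big(1-\sum_i\theta_i^{q-1}x_i\Big).$$

On $X\times X$ we have $\ell_\theta(x)=\sum_iD_q[x_i]$. Fix $\theta_0\in X$, and let $I$ index its positive coordinates. Let $\mathcal R$ be the algebra of functions on $X$ generated by the positive rational powers of the coordinates.

### A. Certificates with a Small Remainder

We define a tuple $g$ of functions in two cases.

- In the *odd case*, some exponent in $\mathcal P$ has an odd numerator, and $g$ is empty.
- In the *even case*, all numerators are even, so $\hat a$ is even. Then $g$ consists of $x_i^{1/\hat b}$ for $i\in I$, and $x_j^q$ and $x_j^{7q/2}$ for $j\notin I$.

Put

$$\Omega=|\Delta g|^2,\qquad \mathcal K=\{\kappa:\ \kappa+\eta\,\Omega\in\mathcal C\ \text{ for every }\eta>0\}.$$

The remainder $\eta\Omega$ plays the role of the borrowed term in Example 1.

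**Lemma 4 (Basic kernels).** *The set $\mathcal K$ is closed under addition and under multiplication by bounded nonnegative functions of $\theta$. It contains:*

1. *$(\Delta v)^2$ and $C|\Delta u|^2-(\Delta v)^2$, when $u$ is a tuple in $\mathcal R$, $v$ is a polynomial in $u$, and $C$ is large enough;*
2. *$D_p[\xi]+\eta(\Delta\xi^p)^2$, when $p\in\mathcal P$, $\eta>0$, and near $\theta_0$ we have $\xi\ge0$ and $\xi^p\in\mathcal R$;*
3. *$D_q[x_i]-c(\Delta x_i^{1/\hat b})^2$, for $i\in I$ and some $c>0$.*

*Proof:* First let $z$ be a continuous map into a unit sphere, let $u$ be polynomial in $z$, and let $v$ be polynomial in $u$. Write $v-v(\theta_0)=\sum_ic_i\,(u_i-u_i(\theta_0))$ with polynomials $c_i$. By Schmüdgen's theorem, each $C-c_i^2$ is a sum of squares on the sphere for large $C$. Hence so is $C|u-u(\theta_0)|^2-(v-v(\theta_0))^2$, after increasing $C$. Lemma 3(a) gives

$$C|\Delta u|^2-(\Delta v)^2+\delta|\Delta z|^2\in\mathcal C\quad\text{for every }\delta>0.\tag{5}$$

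Next, we claim that each tuple $u$ in $\mathcal R$ is a linear function of a continuous sphere-valued map $z$ with the following property. For all $\eta,\eta'>0$, there is $\delta>0$ such that

$$\eta|\Delta u|^2+\eta'\Omega-\delta|\Delta z|^2\in\mathcal C.\tag{6}$$

In the odd case, take $z=(u,\sqrt{R^2-|u|^2})/R$ and apply Lemma 3(b).

In the even case, the entries of $g$ satisfy the polynomial equations

$$\sum_{i\in I}(x_i^{1/\hat b})^{\hat a}+\sum_{j\notin I}x_j^q=1,\qquad (x_j^{7q/2})^2=(x_j^q)^7.$$

Their real solution set is compact, because the second equations make every summand of the first nonnegative. The algebra $\mathcal R$ is integral over $\mathbb R[g]$, and adjoining monic equations for $u$ preserves compactness. By Schmüdgen's theorem, $R^2-|g|^2-|u|^2=|v|^2$ for some $R$ and some tuple $v$ of polynomials in $(g,u)$.

Put $z=(g,u,v)/R\in\mathbb R^N$. Apply (5) to each $z_i$, viewed as a polynomial in $(\sqrt\eta\,u,\sqrt{\eta'}\,g)$, with $\delta=1/(2N)$. Summing over $i$ and rescaling proves (6).

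Since $|\Delta z|^2\in\mathcal C$ by Lemma 3(a), relation (6) gives $|\Delta u|^2\in\mathcal K$. Taking $u=0$ gives $\Omega\in\mathcal C$, which implies the closure properties. Relation (6) also gives the implication

$$\kappa+\delta|\Delta z|^2\in\mathcal C\ \ \forall\delta>0\quad\Longrightarrow\quad\kappa+\eta|\Delta u|^2\in\mathcal K\ \ \forall\eta>0.\tag{7}$$

Item 1 follows from (5) and (7). Item 2 follows from Lemma 3(a) and (7), with $u=\xi^p$.

For item 3, put $u=x_i^{1/\hat b}$. Then $D_q[x_i]$ is a polynomial in $u$ with a nondegenerate double zero at $u(\theta)$. In the odd case, apply Lemma 3(b) after subtracting $c(\Delta u)^2$ for small $c$. In the even case, the polynomial at $\theta_0$ is positive at every other real point. It stays nonnegative on $\mathbb R$, and hence a sum of squares, after subtracting $2c(u-u(\theta_0))^2$ for small $c$. Apply Lemma 3(a) and (7) with $\eta=c$. ∎

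### B. Power Functions at the Origin

Item 2 certifies $D_p[\xi]$ only after a positive square has been added. The next lemma shows that this square can instead be subtracted.

**Lemma 5 (Power functions).** *Let $p=a/b\in\mathcal P$, and let $\tau\in\mathcal R$ satisfy $\tau\ge0$ and $\tau(\theta_0)=0$. Put $\Lambda=\{a\}\cup\{3a,\dots,6a-1\}$. Then, for some $c>0$,*

$$D_p[\tau^b]-c\sum_{k\in\Lambda}(\Delta\tau^k)^2\in\mathcal K.\tag{8}$$

*Proof:* Write $\tau$ for $\tau(x)$ and $t$ for $\tau(\theta)$. All kernels below are polynomials in $(\tau,t)$. The proof uses only countably many kernels from Lemma 4, because the parameters $\delta,\eta$ will be rational. List them as $\kappa_1,\kappa_2,\dots$, with $\kappa_1=D_p[\tau^b]+(\Delta\tau^a)^2$.

*Step 1: Separation.* Let $\kappa^{(\nu)}$ be the kernel in (8) with $c=1/\nu$. It suffices to find $\nu$ such that, for every $t\in[0,1/\nu]$, the polynomial $\kappa^{(\nu)}(\cdot,t)$ is a combination of $\kappa_1(\cdot,t),\dots,\kappa_\nu(\cdot,t)$ with coefficients in $[0,\nu]$.

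Suppose there is no such $\nu$. By separation, for every $\nu$ there are $t\in[0,1/\nu]$ and a linear functional $L$ on $\mathbb R[\tau]$ with

$$L(\kappa^{(\nu)})+\nu\Sigma<0,\qquad\text{where }\Sigma=\sum_{i\le\nu}L(\kappa_i)^-.\tag{9}$$

The symbols $O$ and $o$ below refer to $\nu\to\infty$, and $t^0=1$ also when $t=0$. For $k\ge b$, put

$$m_k=L\Big(\tau^k-t^k-\tfrac kb\,t^{k-b}(\tau^b-t^b)\Big).$$

Thus $m_b=0$ and $m_a=L(D_p[\tau^b])$. If a kernel $c_0(t)+\sum_{k\ge b}c_k(t)\tau^k$ is divisible by $(\tau-t)^2$, its value under $L$ is $\sum_{k\ge b}c_k(t)m_k$. In particular,

$$L(\Delta\tau^k\Delta\tau^l)=m_{k+l}-t^lm_k-t^km_l,\qquad Q_k:=L\big((\Delta\tau^k)^2\big)=m_{2k}-2t^km_k.$$

Define

$$A_k=t^{(2a-k)^+}m_k^+,\qquad B_k=t^{(3a-k)^+}|m_k|,\qquad M=|Q_a|+\sum_{k=b}^{12a}(A_k+B_k).$$

Since $m_a+Q_a=L(\kappa_1)\ge-\Sigma$, inequality (9) gives

$$(\nu-1)\Sigma<Q_a+\frac1\nu\sum_{k\in\Lambda}Q_k=O(M).$$

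Consequently $M>0$, and $L(\kappa_i)\ge-o(M)$ for each fixed $i$. Moreover, $m_a=O(M)$ and $m_a\le o(M)$. We will derive the contradiction $M=o(M)$.

*Step 2: Large indices.* The kernels $(\Delta(\delta\tau^k\pm\tau^l))^2$ give, for fixed $\delta>0$,

$$2\,|m_{k+l}-t^lm_k-t^km_l|\le\delta Q_k+Q_l/\delta+o(M).\tag{10}$$

Every $\tau^k$ with $k\ge3a$ is a polynomial in $\tau^{3a},\dots,\tau^{6a-1}$. By Lemma 4(1), $Q_k=O(M)$ for these $k$. Induction using (10) with $l=3a$ gives $m_k=O(M)$ for every fixed $k\ge3a$. Hence $A_k$ and $B_k$ are $O(M)$ for every fixed $k\ge b$.

*Step 3: Lowering an index by $a-b$.* For a large constant $C$, there are polynomials $\varphi_\pm(\omega)$ with $\varphi_\pm(0)=1$ such that, modulo $\omega^{3a+1}$,

$$\frac{\varphi_+^a+\varphi_-^a}2=1-p\omega+C\sum_{j\ge2}\omega^j,\qquad \frac{\varphi_+^b+\varphi_-^b}2=1-\omega-\sum_{j\ge2}\omega^j.$$

To see this, write $\varphi_\pm=u\pm\sqrt v$. The left sides are polynomials in $(u,v)$, whose Jacobian at $(1,0)$ is the matrix in (4). The implicit function theorem gives analytic solutions with $v=v_2\omega^2+\cdots$, where

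$$\tfrac{a-b}2\,(b^{-2}+v_2)=C/a+1/b.$$

For large $C$ we have $v_2>0$, so $v$ has an analytic square root. Now truncate.

Fix $k=a+e$ with $e\ge1$, and put $k'=b+e$. For $0<|\delta|\le1$, the functions $w_\pm=\tau\varphi_\pm(\delta\tau^e)$ are nonnegative near $\theta_0$. Apply Lemma 4(2) to $\xi=w_\pm^b$, average the two kernels, and apply $L$. Using $m_b=0$ and $m_a\le o(M)$, we obtain

$$p\delta\big[m_k-(1+o(1))t^{a-b}m_{k'}\big]\le R+\frac\eta2\sum_\pm L\big((\Delta w_\pm^a)^2\big)+o(M),\tag{11}$$

where $R$ is a finite sum

$$R=\sum_{j\ge2}\delta^j\big(\alpha_jm_{a+je}+\beta_jt^{a-b}m_{b+je}\big).$$

The coefficients $\alpha_j,\beta_j$ are bounded uniformly in $\delta$ and $\nu$. By the choice of $\varphi_\pm$, they are positive for $2\le j\le3a$ and large $\nu$. For $j>3a$, both indices exceed $3a$. Step 2 therefore gives a constant $C_1$, independent of $\delta$, with

$$t^{(3a-k)^+}|R|\le C_1\delta^2M,\qquad t^{(2a-k)^+}R\le C_1\delta^2M\quad\text{when }\delta>0.$$

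Next, $w_\pm^a$ is a combination of $\tau^a$ and powers $\tau^i$ with $i\ge k$. For these $i$, we have $Q_i\le m_{2i}^++2t^i|m_i|$ and $(2a-k)^++i\ge(3a-i)^+$. Hence $t^{(2a-k)^+}Q_i^+=O(M)$. By Lemma 4(1), the term containing $\eta$ in (11) is at most $\eta\,O(M)$ after multiplication by either of the two weights, with a constant independent of $\eta$.

Multiply (11) by $t^{(2a-k)^+}$ with $\delta>0$, and by $t^{(3a-k)^+}$ with both signs of $\delta$. Divide by $p|\delta|M$, and let $\nu\to\infty$, then $\eta\to0$, then $\delta\to0$. This yields

$$A_k\le A_{k-(a-b)}+o(M)\ \ (a<k\le2a),\qquad A_k=o(M)\ \ (k>2a),\tag{12}$$

$$B_k=B_{k-(a-b)}+o(M)\ \ (a<k\le3a),\qquad B_k=o(M)\ \ (k>3a).\tag{13}$$

The statements on the right hold because in those ranges the term with index $k'$ carries an extra positive power of $t$.

*Step 4: Doubling.* For $b\le k\le a$, the inequality $t^{2a-2k}Q_k\ge-o(M)$ gives $2A_k\le A_{2k}+o(M)$. Together with (12),

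$$\max_{b\le k\le2a}A_k\le\max_{b\le k\le a}A_k+o(M)\le\tfrac12\max_{b\le k\le2a}A_k+o(M).$$

Hence every $A_k$ is $o(M)$. Since $-o(M)\le Q_a\le A_{2a}+2t^a|m_a|$, we also have $Q_a=o(M)$.

*Step 5: Shifting by $b$.* For $b\le k\le a$, take $l=b$ in (10) and multiply by $t^{3a-k-b}$. We have

$$t^{3a-k-b}|Q_k|\le B_{2k}+2B_k=O(M),\qquad t^{3a-k-b}Q_b\le A_{2b}=o(M).$$

Letting $\delta\to0$ gives $B_{k+b}=B_k+o(M)$.

By (13), for $b<k\le3a$ the value $B_k$ depends, up to $o(M)$, only on $k$ modulo $a-b$. We have just shown that adding $b$ to this residue does not change it. Since $\gcd(b,a-b)=1$, all these values equal $B_a=t^{2a}|m_a|=o(M)$, up to $o(M)$.

Every term of $M$ is now $o(M)$, contradicting $M>0$. ∎

### C. The Conversion Criterion

**Proposition 4 (Conversion of norm balls).** *Let $\mathcal P$ be a nonempty finite set of rationals greater than one, let $1<q<\infty$, and let $n\ge2$. Then*

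$$\mathcal B_q^n\in\mathscr E(\mathcal P)\iff q\in\langle\mathcal P\rangle.$$

*Proof:* If $\mathcal B_q^n\in\mathscr E(\mathcal P)$, then so is its section $\mathcal B_q^2$. After a translation, the lower boundary of that section is $f(x)=1-(1-x^q)^{1/q}\sim x^q/q$. Proposition 1 gives $q\in\langle\mathcal P\rangle$.

Conversely, let $q=r_1\cdots r_m$ with $r_l\in\mathcal P\cup\{2\}$, and fix $\theta_0\in X$. For $s,t\ge0$,

$$D_{rr'}(s,t)=D_{r'}(s^r,t^r)+r't^{r(r'-1)}D_r(s,t).$$

For $j\notin I$, iterating this identity gives

$$D_q[x_j]=D_{r_m}[x_j^{q/r_m}]+\sum_{l<m}\lambda_l(\theta)\,D_{r_l}[x_j^{r_1\cdots r_{l-1}}],$$

with bounded $\lambda_l\ge0$. Every kernel on the right belongs to $\mathcal K$. For $r_l=2$, this is Lemma 4(1). Otherwise, use Lemma 5 and add back the squares in (8).

In the even case, write $r_m=a/b$ and $\tau=x_j^{q/a}$. Then $x_j^q=\tau^a$ and $x_j^{7q/2}=\tau^{7a/2}$, with $7a/2\in\Lambda$. The same two lemmas, applied to the first term on the right, therefore give some $c>0$ with

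$$D_q[x_j]-c(\Delta x_j^q)^2-c(\Delta x_j^{7q/2})^2\in\mathcal K.$$

Sum over $j\notin I$, and use Lemma 4(3) for $i\in I$. In both cases we obtain $\ell_\theta(x)-c\,\Omega\in\mathcal K$ for some $c>0$. Taking $\eta=c$ in the definition of $\mathcal K$ gives $\ell_\theta(x)\in\mathcal C$.

Lemma 2 now supplies an ellipsotope $E\supseteq X$ on which every $\ell_\theta$ is nonnegative. A nonzero $s\in E$ with $s\ge0$ satisfies $\|s\|_q\le1$, as the choice $\theta=s/\|s\|_q$ shows. Hence

$$\mathcal B_q^n=\{x\in[-1,1]^n:\ -s\le x\le s\ \text{ for some }s\in E\}\in\mathscr E(\mathcal P).\qquad∎$$

**Corollary 1 (Hierarchy of ellipsotopes).** *For rational $p,q>1$, we have $\mathscr E(q)\subseteq\mathscr E(p)$ if and only if $q=2^ip^j$ for nonnegative integers $i,j$. The two classes coincide if and only if $p=q$ or both exponents are powers of two.*

*Proof:* By the closure properties, the inclusion holds exactly when $\mathscr E(p)$ contains every $\mathcal B_q^n$. Proposition 4 gives the first assertion, and also shows that all the classes $\mathscr E(2^i)$, $i\ge1$, coincide.

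Suppose $q=2^ip^j$ and $p=2^kq^l$. If $j,l\ge1$, then $q\ge p\ge q$. Otherwise both exponents are powers of two. ∎

**Example 2.** We have

$$\mathscr E(2)=\mathscr E(4)=\mathscr E(8)\subsetneq\mathscr E(6)\subsetneq\mathscr E(3)\subsetneq\mathscr E(3/2).$$

The classes $\mathscr E(3)$ and $\mathscr E(5)$ are incomparable, and so are $\mathscr E(6)$ and $\mathscr E(9)$.

**Corollary 2 (Minkowski–Firey sums).** *For $1<r<\infty$, the Minkowski–Firey $L_r$ sum of the segments $[-e_1,e_1]$ and $[-e_2,e_2]$ belongs to $\mathscr E(\mathcal P)$ if and only if $r/(r-1)\in\langle\mathcal P\rangle$. Hence no finite set $\mathcal P$ of rational exponents gives a class closed under all rational $L_r$ sums.*

*Proof:* The sum is $\mathcal B^2_{r/(r-1)}$. For large $r$, its exponent is smaller than every element of $\langle\mathcal P\rangle$. ∎

Spectrahedral shadows do support all rational $L_r$ sums [1, Section III-A]. Corollary 2 shows that no improved formula for ellipsotopes over a fixed $\mathcal P$ can remove this difference.

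## VI. Conclusion

For rational exponents greater than one, exact conversion between ellipsotopes is governed by multiplication. The norms that can be expressed are precisely the products of the available exponents and $2$. Whether all smooth bodies can be expressed depends instead on the parity of the numerators. Apart from Example 1, our representations are existence results, since the proofs use compactness and separation. Bounding their size, and treating irrational exponents in $\mathcal P$, are left for future work.
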